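\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{What the Hebb rule learns from a spin glass:\\
a learning transition in the Edwards ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the matrix that the Hebb rule builds from the metastable states of
a Sherrington--Kirkpatrick teacher with Gaussian couplings, when these states
are drawn with weight $e^{-\beta\mathcal H}$, $0\le\beta\le0.7$. For large
systems their correlation matrix is, in normalized Hilbert--Schmidt norm, the
inverse of a quadratic polynomial in the coupling matrix. This gives the exact
learning curve, whose plateau is $0.8389$ for uniformly drawn states. For
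$\beta<\beta_*\approx0.474$ the polynomial folds the spectrum, and no estimator
recovers the couplings from the fully trained Hebb matrix read with any fixed
Gaussian noise. For $\beta_*\le\beta\le0.7$ a spectral filter recovers them,
with a mean square error that vanishes with the noise. For $\pm1$ couplings we
prove that no choice of metastable states lets the Hebb rule itself learn
perfectly.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many methods for inverse problems begin by reducing the data to pair
correlations. In thermal equilibrium this is harmless. For the
Sherrington--Kirkpatrick (SK) model with coupling matrix $B$, at inverse
temperature $\beta<1$, the correlation matrix is asymptotically
$(1+\beta^2-\beta B)^{-1}$ \cite{EG,BSXY}, and one inversion returns the
Hamiltonian.

Kuva, Kinouchi and Caticha \cite{KKC}, following a question of Kanter and
Gotesdyner \cite{KG}, took as data the metastable states (MS) of a spin glass.
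In their simulations, with $\pm1$ couplings and states produced by a quench,
the perceptron algorithm learned the teacher, while the Hebb rule stalled at an
overlap near $0.57$. They attributed this to preferred directions in the
distribution of the minima, whose relation to $B$ was left unknown. The Hebb
student is just the matrix of pair correlations of its examples. We therefore
ask: {\em which Hamiltonian does the Hebb rule learn, and can the teacher still
be read from it?}

We answer both questions for Gaussian couplings and MS drawn with weight
$e^{-\beta\mathcal H}$, $0\le\beta\le0.7$. The student converges to an explicit
function of $B$. Unlike its equilibrium counterpart, this function is
one-to-one on the spectrum only if the examples are deep enough, with energy
per spin at most $-0.592$. Typical MS, at energy $-0.506$, are too shallow. For
the setting of \cite{KKC} we prove that Hebbian learning is partial, but we do
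not derive the value $0.57$.

Earlier work on these states is mostly about their number. Its mean was found
in \cite{TE,BM}, and rigorously in \cite{ADLO,MW}. Bray and Moore \cite{BM}
predicted that the minima are uncorrelated above the energy $-0.672$. The
second moment analyses of \cite{DGZ,MSS}, which build on \cite{GL}, rest on
numerical or computer-assisted optimization. Here that step is done by hand,
through an inequality for Gaussian quadrants (Lemma~\ref{shift}). The closest
observation on the correlation matrix that we know is numerical: Hebbian
unlearning of spurious states hardly changes the eigenvectors of a Hopfield
matrix \cite{BCMM}.

\section{Hebbian learning in the Edwards ensemble}

The teacher is $\mathcal H(S)=-\frac12S\cdot BS$, $S\in\{\pm1\}^N$. The matrix
$B$ is symmetric with zero diagonal and, except in Section~\ref{robust}, has
independent $\mathcal N(0,1/N)$ entries above the diagonal. The stabilities
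$h_i=S_i(BS)_i$ have average $\bar h=-2\mathcal H/N$, and $S$ is a MS if all
$h_i\ge0$. The Edwards ensemble \cite{EO}, denoted $\langle\cdot\rangle$, has
weights
\[
w_S=\one\{S\text{ is a MS}\}\,e^{\beta N\bar h/2}.
\]
It is uniform on the MS when $\beta=0$.

Given $B$, the student receives $p$ independent examples $S^\nu$ from this
ensemble, with $p/N\to\alpha\in(0,\infty]$. The Hebb rule produces couplings $J$
proportional to $\hat C-I$, where
\[
\hat C=\frac1p\sum_\nu S^\nu(S^\nu)^T,\qquad
\E[\hat C\,|\,B]=C=\langle SS^T\rangle .
\]
As in \cite{KKC}, performance is measured by $\rho=N^{-1}\sum_i\rho_i$, where
$\rho_i$ is the cosine of the angle between the rows $B_i$ and $J_i$
($\rho_i=0$ if $J_i=0$).

For symmetric matrices we write $(A,A')=N^{-1}\tr AA'$ and $|A|^2=(A,A)$, so
that $|B|\to1$. The Euclidean and operator norms are $\|\cdot\|$. Recall that
$|\psi(A)-\psi(A')|\le\mathrm{Lip}(\psi)|A-A'|$ for a scalar function $\psi$.
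A GOE matrix has variance $1/N$ off the diagonal and $2/N$ on it. The variable
$X$ has the semicircle density $\varrho(x)=\sqrt{4-x^2}/2\pi$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution
function, and put
\begin{equation}
\lambda=\frac{\phi(\theta)}{\Phi(\theta)},\qquad m=\theta+\lambda,\qquad
\delta=\lambda m=-\lambda'(\theta),\qquad v=1-\delta. \label{par}
\end{equation}
Then $m$ and $v$ are the mean and variance of $\mathcal N(\theta,1)$
conditioned to be positive. The function $\lambda$ is strictly convex and
$0<\delta<1$ \cite{Sam}. Unless an argument is shown, $\theta$ is the solution
of
\begin{equation}
\theta-\lambda(\theta)=\beta,\qquad\text{so that}\quad m=\beta+2\lambda.
\label{saddle}
\end{equation}
Since $\lambda(\frac12)\approx0.50916$ and $\lambda(1)\approx0.28760$, the range
$0\le\beta\le0.7$ lies inside $\frac12\le\theta\le1$. There
$m-\delta=m(1-\lambda)<0.92$, so we may factor
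\begin{equation}
1-m\omega+\delta\omega^2=(1-\xi_1\omega)(1-\xi_2\omega),\qquad
|\xi_1|,|\xi_2|<1. \label{roots}
\end{equation}

We use a known representation of the stabilities \cite{HS,MW}. Fix $S$ and tilt
the law of $B$ by $e^{\beta N\bar h/2}$. Comparing means and covariances gives
\begin{equation}
h_i\stackrel{d}{=}\sqrt{1-2/N}\,Z_i+u,\qquad
u\sim\mathcal N\big(\beta(1-1/N),\,1/N\big), \label{mix}
\end{equation}
jointly in $i$, where the $Z_i$ are standard normal and all variables on the
right are independent.

\section{Results}

Throughout this section the couplings are Gaussian and $\beta\in[0,0.7]$ is
fixed. The proofs are in the appendices.

{\bf The Hebb matrix.} On $[-2,2]$ define
\begin{equation}
f(x)=\frac{v}{\delta x^2-m(1+\delta)x+m^2+v^2}, \label{f}
\end{equation}
and extend $f$ continuously by constants.

\begin{theorem}\label{matrix}
As $N\to\infty$, $|C-f(B)|\to0$ in probability.
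\end{theorem}

At $x=2\cos t$ the denominator in (\ref{f}) is $|1-me^{it}+\delta e^{2it}|^2>0$.
Hence, with $U_n(2\cos t)=\sin((n+1)t)/\sin t$,
\begin{equation}
f=\sum_{n\ge0}c_nU_n,\qquad
\sum_{n\ge0}c_n\omega^n=\frac1{1-m\omega+\delta\omega^2}. \label{cheb}
\end{equation}
The $U_n$ are orthonormal for $\varrho$, so $\E f(X)=1$, $\E Xf(X)=m$ and
\[
\chi:=\E f(X)^2=\sum_nc_n^2=\frac{1+\delta}{v\,[(1+\delta)^2-m^2]}.
\]
In this ensemble the directions that mislead the student are therefore
polynomials in the teacher:
$C-I\approx mB+(m^2-\delta)(B^2-I)+\cdots$.

{\bf The learning curve.}

\begin{theorem}\label{curve}
For $\alpha\in(0,\infty]$, the overlap $\rho$ converges in probability to
\[
\rho(\alpha)=\frac{m}{\sqrt{\chi-1+1/\alpha}} .
\]
\end{theorem}

{\bf The learning transition.} The function (\ref{f}) is symmetric about
$x_*=\frac12(m+1/\lambda)$, which increases with $\beta$. It equals $1.494$ at
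$\beta=0$ and reaches the spectral edge $2$ at $\beta_*\approx0.474$. For
$\beta<\beta_*$, the modes of $B$ with eigenvalues $x_*\pm t$ receive the same
Hebbian weight. Put $\Delta=\E\Var(X\,|\,f(X))$. Then $\Delta=0$ for
$\beta\ge\beta_*$, and otherwise
\[
\Delta=\int_0^{2-x_*}4t^2\,
\frac{\varrho(x_*+t)\,\varrho(x_*-t)}{\varrho(x_*+t)+\varrho(x_*-t)}\,dt>0 .
\]
This vanishes like $(\beta_*-\beta)^{7/2}$ at the transition.

Exact real numbers could hide information in their last digits, so we let the
synapses be read with finite precision. The observation is
$Y=\hat C+\varepsilon Z$, with $Z$ an independent GOE matrix.

\begin{theorem}\label{mmse}
(a) For every $\varepsilon>0$, with the infimum taken over all measurable
estimators,
\[
\liminf_{\alpha\to\infty}\,\liminf_{N\to\infty}\,
\inf_\Psi\E|\Psi(Y)-B|^2\ge\Delta .
\]
(b) For every $\Delta'>\Delta$ there is a bounded Lipschitz function $\psi$ such
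that $\limsup_N\E|\psi(Y)-B|^2\le\Delta'$ for all large $\alpha$ and small
$\varepsilon$.
\end{theorem}

Thus $\Delta$ is exactly the fraction of the variance of the couplings that the
fully trained student has lost, in the limit of small reading noise.
Table~\ref{tab} shows that the overlap is a poor guide to this loss. Deeper
minima give a student that resembles the teacher less, and yet determines it.

\begin{table}[htb]
\centering
\caption{Values of the closed formulas of this section.}\label{tab}
\begin{tabular}{||c|c|c|c|c|c||}\hline
$\beta$ & energy $-m/2$ & $\chi$ & $\rho(\infty)$ & $x_*$ & $\Delta$\\ \hline\hline
0         & $-0.506$ & 2.46 & 0.839 & 1.49 & 0.012\\
0.2       & $-0.540$ & 2.78 & 0.809 & 1.68 & 0.003\\
$\beta_*$ & $-0.592$ & 3.98 & 0.686 & 2    & 0\\
0.6       & $-0.619$ & 5.57 & 0.579 & 2.19 & 0\\
0.7       & $-0.641$ & 9.06 & 0.452 & 2.36 & 0\\ \hline
\end{tabular}
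\end{table}

\section{Robustness of partial learning}\label{robust}

A quench need not sample the Edwards ensemble, and one might hope that some
other supply of minima makes the Hebb rule succeed. None does.

\begin{theorem}\label{never}
Let the couplings be independent and uniform on $\pm1/\sqrt N$. There is $c>0$
such that, with probability tending to one, every probability distribution on
the MS gives a Hebb student $J=\langle SS^T\rangle-I$ with $\rho\le1-c$.
\end{theorem}

The distribution may depend on $B$ in any way. In particular it may be the
empirical distribution of a training set. The reason for the failure is that
$I+\bar hB$ cannot be a correlation matrix when $\bar h>\frac12$.

\begin{proof}
We first show that, with probability tending to one, every MS has
$\bar h>0.56$. (The sharp value is near $0.573$; see \cite{BM} and, for balanced
states, \cite{DGZ}.) Let $V$ be smooth, with $0\le V\le M$, $V=0$ on
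$[0,\infty)$ and $V=M$ on $(-\infty,-1/M]$. Put $\gamma=-1-\lambda(-1)\approx-2.525$
and
\[
F=\frac1N\log\sum_S\exp\sum_i\big[\gamma h_i/2-V(h_i)\big].
\]
A coupling enters only two stabilities, so the first three derivatives of $NF$
in it are bounded. Hence $\Var F=O(1/N)$, and Lindeberg's replacement
\cite{Ch} by Gaussian couplings changes $\E F$ by $O(N^{-1/2})$. By Jensen's
inequality and (\ref{mix}), letting $N\to\infty$ and then $M\to\infty$ bounds
$\E F$ by
\[
\log2+\gamma^2/4+\max_u\big[\log\Phi(u)-(u-\gamma)^2/2\big]<-0.716 ,
\]
the maximum being at $u=-1$. A MS with $\bar h\le0.56$ would force
$F\ge0.28\gamma>-0.708$. This proves the claim.

If the theorem fails, there is a sequence of teachers and distributions with
$\rho\to1$ for which the claim holds, $\|B\|\le3$, and the spectrum tends to the
semicircle law. The numbers $d_i=B_i\cdot J_i=\langle h_i\rangle$ have mean at
least $0.56$, and $\sum d_i^2\le9N$. On a set $U$ of $N-o(N)$ sites,
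$\rho_i\to1$ uniformly, so the submatrices on $U$ satisfy
$|J_U-\diag(d)B_U|\to0$. Since $J$ and $B$ are symmetric,
$\sum_{i,j\in U}(d_i-d_j)^2=o(N^2)$. Thus $|J_U-\bar dB_U|\to0$, where the mean
$\bar d$ over $U$ is at least $0.56-o(1)$ by Cauchy--Schwarz. A positive
fraction of the eigenvalues of $I+\bar dB_U$ then lie below $-0.05$. This
contradicts $I+J_U\succeq0$.
\end{proof}

\section{Conclusion}

For a Gaussian teacher in the Edwards ensemble with $0\le\beta\le0.7$, the Hebb
rule learns a function of the teacher. The stability constraint reduces the
variance of the local fields from $1$ to $1-\delta$. This produces the quadratic
term in (\ref{f}), and with it the fold. Setting $\delta=0$ and $m=\beta$ in
(\ref{f}) gives back the equilibrium formula.

Three questions remain open. First, the formula for $\chi$ diverges when
$m=1+\delta$, at $\beta\approx0.832$ and energy $-0.672$, which agrees with the
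Bray--Moore threshold. We expect Theorems~\ref{matrix}--\ref{mmse} to hold up to
that point, but Lemma~\ref{neg} does not reach it. Second, we expect the same
theorems for $\pm1$ couplings. Third, we do not know whether the Hebb matrix of
a quench is a function of the teacher.

\appendix

\section{Three inequalities}

For $\mu>0$ and a standard normal $Z$ let
\[
r(\mu)=\min_\ell\log\E\,e^{-\ell Z}\one\{Z+\mu\ge0\}
=\min_\ell\big[\ell^2/2+\log\Phi(\mu-\ell)\big].
\]
Evaluate (\ref{par}) at the $\theta$ for which $m(\theta)=\mu$. Then $r'=\lambda$
and $-r''=k:=\delta/v$.

\begin{lemma}\label{convex}
The function $k(\mu)$ is decreasing and convex on $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $z=\mu^2/v-1$ and $g=kz$. Both are positive, since
$0<\lambda''(\theta)=\lambda(\mu^2-v)$. With a dot for $\mu\,d/d\mu$,
differentiation of (\ref{par}) gives
\[
\dot k=-(1+k)g,\qquad\dot z=(z+1)(2-g),\qquad\mu^2k''=k(1+k)\Gamma,
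\]
where $\Gamma=(3z+1)g+(z-2)(z+1)$. At a zero of $\Gamma$ we have $z<2$ and
\[
2-g=\frac{z(z+5)}{3z+1},\quad\dot g=g\,\frac{3+4z-z^2}{3z+1},\quad
2g+2z-1=\frac{4z^2+z+3}{3z+1},
\]
all positive. So $\dot\Gamma=(3z+1)\dot g+(3g+2z-1)\dot z>0$ at every zero, and
it suffices to show $k''>0$ for small $\mu$. In terms of the cumulants of the
truncated normal, $v^5k''=3\kappa_3^2-v\kappa_4$. As $\theta\to-\infty$, that
variable times $|\theta|$ converges with all moments to a unit exponential, for
which the right side is $12-6>0$.
\end{proof}

Let $\zeta$ be a pair of standard normals with correlation $q$. For
$\mathbf u\in(0,\infty)^2$ let
\[
R_q(\mathbf u)=\min_{\boldsymbol\ell\in\mathbb R^2}
\log\E\,e^{-\boldsymbol\ell\cdot\zeta}\one\{\zeta+\mathbf u\ge0\}.
\]
For $|q|<1$ the minimized function is strictly convex and coercive, so the
minimizer is unique and smooth in $(q,\mathbf u)$. Put
\[
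\lambda_0=\lambda(0)=\sqrt{2/\pi},\qquad\sigma=\sqrt{1-q^2},\qquad
s(q)=\lambda_0(1-\sigma)/2 .
\]

\begin{lemma}\label{shift}
For $\mu>0$ and $|q|<1$, $R_q(\mu,\mu)\le2r(\mu+s(q))$.
\end{lemma}

\begin{proof}
By symmetry the minimizer is $(\ell,\ell)$. For such vectors, Mehler's formula
writes the expectation as a power series in $q$ with nonnegative coefficients.
We may therefore assume $q\ge0$. Completing the square,
\[
R:=R_q(\mu,\mu)=\min_\ell\big[(1+q)\ell^2+\log\Phi_q(u)\big],\qquad
u=\mu-(1+q)\ell,
\]
where $\Phi_q(u)=P(\zeta_1,\zeta_2\ge-u)$. Let $t_0=(1-q)u/\sigma$. At the
minimum, $\ell=\phi(u)\Phi(t_0)/\Phi_q(u)>0$. Plackett's identity \cite{Pl},
$\partial_q\Phi_q(u)=\phi(u)\phi(t_0)/\sigma$, then gives
\[
\partial_\mu R=2\ell,\qquad
\partial_qR=\frac\ell\sigma\big[\lambda(t_0)-\sigma\ell\big].
\]

Let $(h,h')$ be $\zeta+(u,u)$ conditioned to lie in the positive quadrant.
Stationarity in $\ell$ says that $\E h=\mu$. Given $h$, the variable $h'/\sigma$
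is $\mathcal N(t,1)$ conditioned to be positive, with $t=t_0+qh/\sigma$. The
density of $h'$ at zero is $\ell$, so $\E\lambda(t)=\sigma\ell$. Substituting
$\E h=u+(1+q)\ell$ gives $(1-q)\E t=t_0+q\sigma\ell$. Since $\lambda$ is
$1$-Lipschitz and convex,
\[
\lambda(t_0)\le\lambda\big((1-q)\E t\big)+q\sigma\ell
\le(1-q)\E\lambda(t)+q\lambda_0+q\sigma\ell=\sigma\ell+q\lambda_0 .
\]
Thus $\partial_qR\le s'(q)\partial_\mu R$. So $R$ does not increase along the
path $q'\mapsto(q',\mu+s(q)-s(q'))$, $0\le q'\le q$. Its initial value is
$2r(\mu+s(q))$.
\end{proof}

From now on $k=k(m)$ and $k_1=-k'(m)$. By Lemma~\ref{convex} and Taylor's
formula, for $x>-m$,
\begin{equation}
r(m+x)-r(m)\le\hat r(x):=\min\{\lambda x,\ \lambda x-kx^2/2+k_1x^3/6\}.
\label{rhat}
\end{equation}
Let $a_\pm=(1\pm q)/2$ and $\mathcal I(q)=\sum_\pm a_\pm\log2a_\pm$. Define the
continuous function
\[
\Omega(q,y)=mqy-\frac{1+q^2}2y^2
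+2\sum_\pm a_\pm\,\hat r\big(s(q)\pm2a_\mp y\big)-\mathcal I(q).
\]

\begin{lemma}\label{neg}
If $\frac12\le\theta\le1$, then $\Omega<0$ on $[0,1]\times\mathbb R$ except at
$(0,0)$.
\end{lemma}

\begin{proof}
At $q=0$ the linear branch of $\hat r$ gives $\Omega\le-y^2/2$. For $q>0$ put
$x=q^2$. We claim that
\begin{equation}
\Omega\le\frac{m^2x}{2[(1+2k)(1-x)+2x]}+2\lambda s-\mathcal I(q).\label{om}
\end{equation}
For $y\le0$ this follows from the linear branch. For $y\ge0$ the cubic branch
bounds the sum in $\Omega$, with its factor $2$, by
\[
2\lambda s-k\sigma^2y^2-ks^2+\frac{k_1}3\big[s^3+\sigma^2y^2(3s-2qy)\big].
\]
The bracket is at most $s^3/q^2\le0.4s^2$, the maximum being at $y=s/q$. In our
range $k<1.06$ and $m<1.29$, so $k_1=k(1+k)z/m\le k(1+k)^2m<5.5k$. The last two
terms therefore have a negative sum. Maximizing the rest over $y$ gives
(\ref{om}).

By convexity, the first term of (\ref{om}) is at most
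$\frac12m^2x\,[\frac{1-x}{1+2k}+\frac x2]$. Also
\[
\mathcal I=\sum_{n\ge1}\frac{x^n}{2n(2n-1)},\qquad
1-\sigma=\sum_{n\ge1}\frac{b_nx^n}{2n(2n-1)},\qquad
b_n=\frac{2n}{4^n}\binom{2n}n .
\]
Hence $\Omega\le\sum d_nx^n$, where for $n\ge3$ the coefficient $d_n$ has the
sign of $\lambda_0\lambda b_n-1$. As $b_n$ increases, the partial sums
$D_n=d_1+\dots+d_n$ obey $D_n\le\max(D_2,D_\infty)$ for $n\ge2$. By Abel
summation it suffices to show that
\begin{gather*}
2D_1=\frac{m^2}{1+2k}+\lambda_0\lambda-1,\qquad
D_2=\frac{m^2}4+\frac58\lambda_0\lambda-\frac7{12},\\
D_\infty=\frac{m^2}4+\lambda_0\lambda-\log2
\end{gather*}
are negative.

The last two are convex in $\theta$. At $\theta=\frac12$ they equal $-0.075$ and
$-0.032$, and at $\theta=1$ they equal $-0.025$ and $-0.049$. For the first,
$A=m^2/(1+2k)$ increases with $m$, and $\lambda_0\lambda<0.41$. So $D_1<0$ while
$A\le0.59$. Beyond that point,
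\[
dA/dm\ge2A/m>0.9>\lambda_0k=-d(\lambda_0\lambda)/dm .
\]
There $2D_1$ is at most its value at $\theta=1$, which is below $-0.008$.
\end{proof}

\section{Pairs of metastable states}

Let $\tilde w_S=w_S\one\{|\bar h-m|\le N^{-1/4}\}$ and
$W=\sum_S\tilde w_S/\E\sum_S\tilde w_S$. Let $\tilde C$ be the correlation matrix
for these weights, with $\tilde C=I$ if $W=0$.

\begin{lemma}\label{second}
We have $\E W^2\to L$ and $\E W^2|\tilde C|^2\to\chi L$, where
\[
L=\frac{e^{-m^2/2}}{v\sqrt{(1+\delta)^2-m^2}} .
\]
\end{lemma}

\begin{proof}
The two quantities are the averages of
$\E\tilde w_S\tilde w_{S'}/(\E\tilde w_S)^2$, and of $Nq^2$ times this ratio, over
uniform pairs $S,S'$ with overlap $q=S\cdot S'/N$. The ratio is even in $q$.

{\em Decomposition.} By a gauge transformation take $S=(1,\dots,1)$. Split the
sites into two groups according to the sign of $S'_i$, of sizes $n_\pm=a_\pm N$.
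Put
\[
\mu_\pm=\frac1{n_\pm}\sum_{i,j\in\pm}B_{ij},\qquad
\eta=\frac1N\sum_{i\in+,\,j\in-}B_{ij},
\]
with $\mu_\pm=0$ for an empty group. These are independent centered Gaussians,
of variances $\frac2N(1-1/n_\pm)$ and $a_+a_-/N$. The two values of $\bar h$ are
$\bar\mu\pm2\eta$, where $\bar\mu=a_+\mu_++a_-\mu_-$.

Over each group the pair $(h_i(S),h_i(S'))$ has mean
$\mathbf u_\pm=(\mu_\pm+\eta/a_\pm,\ \mu_\pm-\eta/a_\pm)$. Computing covariances
shows that the deviations from these means are independent of $(\mu_\pm,\eta)$
and between the groups. For $n_\pm\ge3$ they have the law of
$\sqrt{1-2/N}\,(\zeta_i-\bar\zeta)$, where the $\zeta_i$ are independent pairs of
standard normals with correlation $q_\pm=(\pm q-2/N)/(1-2/N)$. Given
$(\mu_\pm,\eta)$, both states are thus metastable with probability
\[
\prod_\pm\Pi_{n_\pm}\Big(\frac{\mathbf u_\pm}{\sqrt{1-2/N}};q_\pm\Big),\qquad
\Pi_n(\mathbf u;t)=P(\zeta_i-\bar\zeta+\mathbf u\ge0,\ i\le n),
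\]
where $t$ is the correlation within each pair.

{\em Near $q=0$, $\mu_\pm=m$.} The truncation makes $\eta$ small. Since
$\bar\zeta$ is independent of the deviations, $\Pi_n$ is the probability that all
$\zeta_i+\mathbf u\ge0$ given $\bar\zeta=0$. Tilt by the minimizer in $R_t$, which
makes the truncated law centered, with some covariance $\Sigma$. The local
central limit theorem for bounded densities gives
\[
\Pi_n(\mathbf u;t)=(1+o(1))\sqrt{(1-t^2)/\det\Sigma}\;e^{nR_t(\mathbf u)},
\]
uniformly near $t=0$, $\mathbf u=(m,m)$, where $\Sigma=vI$.

At $t=0$ the tilted marginals have first Hermite moment $0$, and at
$\mathbf u=(m,m)$ their second Hermite moment is $v-1=-\delta$. Mehler's formula
therefore gives $R_t(\mathbf u)=r(u_1)+r(u_2)+\delta^2t^2/2$, up to third order
terms in $(t,u_1-m,u_2-m)$. The total exponent, divided by $N$, is
\[
-\mathcal I(q)-\frac{\mu_+^2+\mu_-^2}4-\frac{\eta^2}{2a_+a_-}+\beta\bar\mu
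+\sum_\pm a_\pm R_{\pm q}(\mathbf u_\pm).
\]
Put $e_\pm=\mu_\pm-m$ and $\Xi=\beta m-m^2/2+2r(m)$. By (\ref{saddle}), its
expansion to second order is
\[
\Xi-\frac{1-\delta^2}2q^2+\frac{mq}2(e_+-e_-)
-(1+2k)\Big(\frac{e_+^2+e_-^2}4+2\eta^2\Big).
\]
The quadratic part is negative definite, because
$1-\delta^2-m^2/(1+2k)=1/\chi>0$. Laplace's method thus applies in a small fixed
neighbourhood, with Gaussian domination, and $\sqrt Nq$ has limiting variance
$\chi$.

We collect the constants. The Gaussian integrals give $(1+2k)^{-3/2}\chi^{1/2}$,
and the local limit theorem gives $v^{-2}$. The factors $1-1/n_\pm$ give
$e^{-m^2}$, and the factor $\sqrt{1-2/N}$ gives $e^{2\lambda m}=e^{2\delta}$.
Replacing $q_\pm$ by $\pm q$ costs nothing, since $\partial_tR_t=0$ at $t=0$. The
same computation for one state, with $\Var\bar h=\frac2N(1-1/N)$, gives
\[
\E\tilde w_S\sim e^{N\Xi/2}\,e^{-m^2/4+\delta}\,[v(1+2k)]^{-1/2}.
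\]
So the neighbourhood contributes $e^{-m^2/2}v^{-1}\sqrt{\chi/(1+2k)}=L$ to the
first limit, and $\chi L$ to the second.

{\em The remaining pairs.} By Pr\'ekopa's theorem $\Pi_n$ is log-concave in
$\mathbf u$, and it is symmetric in the two coordinates. So setting $\eta=0$ only
increases it, and it vanishes if $u_1+u_2<0$.

Fix $\epsilon>0$ and $\mu\ge0$, and let $\boldsymbol\ell$ be the minimizer in
$R_t(\mu+\epsilon,\mu+\epsilon)$. The event
$\{\|\bar\zeta\|_\infty\le\epsilon,\ \boldsymbol\ell\cdot\bar\zeta\le0\}$ has
probability at least $c_\epsilon>0$, for all $n$ and $t$. It is independent of
the event defining $\Pi_n((\mu,\mu);t)$. On their intersection,
$\prod_ie^{-\boldsymbol\ell\cdot\zeta_i}\one\{\zeta_i+(\mu+\epsilon,\mu+\epsilon)\ge0\}\ge1$.
Taking expectations and using Lemma~\ref{shift},
\[
\Pi_n((\mu,\mu);t)\le c_\epsilon^{-1}e^{2nr(\mu+\epsilon+s(t))}.
\]
This extends to $t=1$ by continuity. For a group of at most two sites the
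trivial bound $1$ costs only a constant.

The weights $\tilde w$ are at most $e^{O(N)}$, so the Gaussian tails let us
restrict $\mu_\pm$ to a fixed interval $[0,M]$. Write
$\mu_\pm=\bar\mu\pm2a_\mp y$, where $\bar\mu=m+o(1)$ by the truncation. Then
\[
m^2/2-(\mu_+^2+\mu_-^2)/4=mqy-(1+q^2)y^2/2+o(1).
\]
By (\ref{rhat}), the exponent relative to $\Xi$ is at most
$\Omega(q,y)+O(\epsilon)+o(1)$ for $q\ge0$. Lemma~\ref{neg} and compactness show
that, for small $\epsilon$, everything outside the neighbourhood contributes an
exponentially small amount.
\end{proof}

\section{Proof of Theorem \ref{matrix}}

Add to $B$ an independent diagonal with $\mathcal N(0,2/N)$ entries. The result
$G$ is a GOE matrix, and $\|G-B\|\to0$. Let $Q$ be the planted law of $(G,S)$,
with density proportional to $w_S$.

{\em The planted stabilities.} Gauge $S$ to $\one=(1,\dots,1)$. Under $Q$ the
stabilities are (\ref{mix}) conditioned to be positive. Given $u$ they are
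independent truncated normals. The density of $u$ is proportional to
\[
e^{-N(u-\beta+\beta/N)^2/2}\,\Phi\big(u/\sqrt{1-2/N}\big)^N ,
\]
which is $N$-strongly log-concave with mode $\theta+O(1/N)$. Hence the empirical
variance of the $h_i$ tends to $v$, and
\begin{equation}
Q\big(|\bar h-m|>N^{-1/4}\big)=O(e^{-c\sqrt N}). \label{tail}
\end{equation}
Up to this error in total variation, the law of $G$ under $Q$ has density $W$.

{\em The planted matrix.} The weight depends on $B$ only through $h=B\one$. By
Gaussian regression on the row sums, we can realize $G$ under $Q$ as
\[
G=G_1-2\diag(a),\qquad G_1=G_0+a\one^T+\one a^T .
\]
Here $G_0$ is a GOE matrix independent of $h$, with off-diagonal part $B_0$, and
$(N-2)a_i+\sum_ja_j=h_i-(B_0\one)_i$. In probability, $\|a\|=O(N^{-1/2})$.

Let $e=\one/\sqrt N$, so that $\|G_1e-h/\sqrt N\|\to0$. The matrices $G_0$ and
$G_1$ have the same compression to $e^\perp$, which is rotation invariant and
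independent of $h$. Put $z=\omega+1/\omega$ with $\omega$ small. The Schur
complement formula and the semicircle law give, in probability and locally
uniformly,
\begin{gather}
e\cdot(z-G_1)^{-1}e\to\frac1{z-m-v\omega}
=\frac\omega{1-m\omega+\delta\omega^2},\label{res}\\
\frac{\det(z-G_1)}{\det(z-G_0)}
=\frac{e\cdot(z-G_0)^{-1}e}{e\cdot(z-G_1)^{-1}e}
\to1-m\omega+\delta\omega^2.\label{det}
\end{gather}
Since $\E[U_n(X)/(z-X)]=\omega^{n+1}$, (\ref{cheb}) identifies the limit in
(\ref{res}) as the Stieltjes transform of $f\varrho$. As $\|G-G_1\|\to0$,
\begin{equation}
N^{-1}S\cdot f(G)S\to\chi\qquad\text{in $Q$-probability.}\label{form}
\end{equation}

Let $T_j(2\cos t)=2\cos jt$, so that
$\log(1-x\omega+\omega^2)=-\sum_{j\ge1}T_j(x)\omega^j/j$. Taking logarithms in
(\ref{det}) and using (\ref{roots}),
\[
\tr T_j(G_1)-\tr T_j(G_0)\to\tau_j:=\xi_1^j+\xi_2^j .
\]
For $j\ge2$ the same holds with $G$ in place of $G_1$. Indeed, the change is
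$-2\sum_ia_iT_j'(G_1)_{ii}+O(\|a\|^2)$. The matrix $T'_j(G_1)-T_j'(G_0)$ has
bounded rank and norm. Moreover $\sum_iT_j'(G_0)_{ii}^2=o(N)$, by rotation
invariance and $\E T_j'(X)=j\E U_{j-1}(X)=0$. By Cauchy--Schwarz the change tends
to zero.

{\em From planted to typical teachers.} We use the small subgraph conditioning
argument \cite{Ja}, with traces in place of cycles; compare \cite{ALR}. For the
GOE, the centered traces $X_j$ of $T_j(G)$ converge jointly to independent
$\mathcal N(0,2j)$ variables \cite{Jo}. We have just shown that under $Q$ their
limits are shifted by $\tau_j$, for $j\ge2$.

Take any subsequential limit in law of $(W,X_2,X_3,\dots)$ under the original
measure. As $W$ is bounded in $L^2$, the limit satisfies
\[
\E[W_\infty\,|\,X_2,\dots,X_n]
=\exp\sum_{j=2}^n\Big(\frac{\tau_jX_j}{2j}-\frac{\tau_j^2}{4j}\Big).
\]
This martingale converges to a strictly positive variable with second moment
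\[
\exp\sum_{j\ge2}\frac{\tau_j^2}{2j}
=\frac{e^{-m^2/2}}{(1-\xi_1\xi_2)\sqrt{(1-\xi_1^2)(1-\xi_2^2)}}=L .
\]
By Lemma~\ref{second}, $\E W_\infty^2\le L$, so $W_\infty$ equals that variable.
Consequently $W$ is bounded away from zero in probability, and $W^2$ is
uniformly integrable.

{\em Conclusion.} By (\ref{tail}) and (\ref{form}),
$\E\,W\,|(\tilde C,f(G))-\chi|\to0$. Hence $(\tilde C,f(G))\to\chi$ in
probability. Also $|f(G)|^2\to\chi$, and both variables are bounded.
Lemma~\ref{second} and uniform integrability give
\[
\E\,W^2|\tilde C-f(G)|^2\to\chi L-2\chi L+\chi L=0 ,
\]
and therefore $|\tilde C-f(G)|\to0$ in probability. By (\ref{tail}) and Markov's
inequality, the states removed by the truncation have Edwards mass
$O(e^{-c\sqrt N/2})$ with probability tending to one. So $|C-\tilde C|\to0$.
Finally $|f(G)-f(B)|\to0$, since $f$ is Lipschitz. \qed

\section{Proofs of Theorems \ref{curve} and \ref{mmse}}

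\begin{proof}[Proof of Theorem \ref{curve}]
The $\rho_i$ are bounded and exchangeable, so it suffices to treat one row. By
Theorem~\ref{matrix} and exchangeability, $\|C_i-f(G)_i\|\to0$ in probability. By
rotation invariance, $\psi(G)_{ii}\to\E\psi(X)$ for continuous $\psi$. Hence
\[
\|B_i\|^2\to1,\qquad B_i\cdot(C-I)_i\to m,\qquad\|(C-I)_i\|^2\to\chi-1 .
\]
Given $B$, the row $\hat C_i-C_i$ is the average of the $p$ independent centered
vectors $V_\nu=S_i^\nu S^\nu-C_i$. They satisfy $\|V_\nu\|^2=N+O(\sqrt N)$, and
their covariance is at most $C$. Also $\|C\|^2\le\tr C^2=O(N)$ in probability. So
the projection of $\hat C_i-C_i$ on a given unit vector has variance
$O(\sqrt N/p)$, and $p^{-2}\sum_{\nu\ne\nu'}V_\nu\cdot V_{\nu'}$ has variance
$O(N/p^2)$. In the limit, sampling therefore leaves the inner product with $B_i$
unchanged and adds $1/\alpha$ to the squared norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mmse}]
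We use $\E[\,|\hat C-C|^2\,|\,B]\le N/p$.

(b) Choose a bounded Lipschitz $\psi$ with $\E(\psi(f(X))-X)^2<\Delta'$. Then
$\E|\psi(f(B))-B|^2$ tends to this number. By Theorem~\ref{matrix}, the root mean
square of $|\psi(Y)-\psi(f(B))|$ is at most
$\mathrm{Lip}(\psi)(\varepsilon+\alpha^{-1/2})+o(1)$.

(a) We may estimate $G$ instead of $B$. Projecting on a ball, we may also assume
$|\Psi|\le3$. Each step costs $o(1)$, uniformly in $\Psi$.

Cut the range of $f$ into $K$ intervals, each of probability $1/K$ for $f(X)$.
Let $\kappa_K$ be the sum of their squared lengths. The law of $f(X)$ is atomless
with full support in that range, so $\kappa_K\to0$. The preimages of the
intervals define $K$ spectral subspaces of $G$. Let $\mathcal F$ be generated by
these subspaces and by the eigenvalues. Given $\mathcal F$, the matrix $G$ is a
direct sum of $K$ fixed blocks, conjugated by independent Haar rotations.

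Put $\bar G=\E[G|\mathcal F]$ and $\bar F=\E[f(G)|\mathcal F]$. Both are scalar on
each block. Hence $(\bar G,G-\bar G)=0$ and
\begin{equation}
\E|\Psi-G|^2\ge\E|G-\bar G|^2-2\E(\Psi,G-\bar G). \label{split}
\end{equation}
By the semicircle law, the first term tends to the mean conditional variance of
$X$ given the interval containing $f(X)$. This is at least $\Delta$. Likewise
$\E|f(G)-\bar F|^2\le\kappa_K/K+o(1)$.

Let $A=\hat C$ if $|C-f(G)|\le1$, and $A=f(G)$ otherwise. By
Theorem~\ref{matrix} we may replace $Y$ by $Y'=A+\varepsilon Z$ at a cost $o(1)$.
Comparing the law of $Y'$ with that of $\bar F+\varepsilon Z$ bounds the
conditional mutual information:
\[
\mathrm{MI}(G;Y'|\mathcal F)\le\frac{N^2}{4\varepsilon^2}\E|A-\bar F|^2
\le\frac{N^2}{2\varepsilon^2}\Big(\frac1\alpha+\frac{\kappa_K}K+o(1)\Big).
\]

With probability tending to one, $\|G\|\le3$ and every block has dimension at
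least $N/2K$. This event lies in $\mathcal F$. On it, for a fixed matrix
$\Psi_0$ with $|\Psi_0|\le3$, the function $(\Psi_0,G)$ of the rotations is
$18N^{-1/2}$-Lipschitz in the unnormalized Hilbert--Schmidt metric. A
$1$-Lipschitz function on a product of groups $SO(n_j)$ is sub-Gaussian with
variance parameter $O(1/\min n_j)$ \cite[Ch.~5]{Me}. So, given $\mathcal F$,
$(\Psi_0,G-\bar G)$ is centered and sub-Gaussian with variance parameter
$b^2=O(K/N^2)$.

By the Donsker--Varadhan inequality, as used in \cite{XR}, letting $\Psi_0$
depend on $Y'$ raises the mean by at most $\sqrt{2b^2\,\mathrm{MI}}$. Thus
\[
\E(\Psi(Y'),G-\bar G)\le\frac{c}{\varepsilon}\sqrt{K/\alpha+\kappa_K}+o(1),
\]
with $c$ absolute. Insert this in (\ref{split}) and let $N$, then $\alpha$, then
$K$ tend to infinity.
\end{proof}

\end{document}
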